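# Sample Complexity of Multimodal Causal Representation Learning under Arbitrary Partial Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In multimodal causal representation learning with partial latent sharing, each modality is a nonlinear image of a subset of the latent variables. The overlaps between these subsets tell us which shared blocks can be identified from unlimited data. We ask how they determine the amount of data needed. For any number of modalities, any sharing pattern and any Hölder smoothness $\beta\ge1$, we prove that the minimax error for a shared block is $n^{-\beta/\kappa+o(1)}$. The latent density is only assumed to be bounded above and below. The effective dimension $\kappa$ is explicit: intersect the modalities that contain a variable, from smallest to largest, and take the most expensive step. Any smooth autoencoder that aligns and reconstructs the sample, with codes that fill the latent space of each modality, attains this rate. The formula shows that arbitrarily many modalities can each improve the exponent although two suffice for identification. It also shows that recovering the components of a block can be far harder than recovering the block.

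## 1 Introduction

Causal representation learning (CRL) tries to recover causally related latent variables from their nonlinear mixtures. Benhamza, Clausel and Tami (2026) study a multimodal version in which each modality sees its own subset of the variables through an injective, possibly undercomplete, map. They give identifiability results at the population level, and they estimate the variables with autoencoders whose shared coordinates are aligned.

Their central object is the sharing pattern, and identifiability uses only part of it. Suppose a blood panel and a scan share exactly one variable. That variable is already identified, so population theory gives no reason to record a second blood panel. Could the second panel reduce the number of patients required? More generally, **what is the statistical price of a given sharing pattern?**

We answer this question for every pattern. Suppose a variable has been narrowed down to a set of $b$ latent variables. Intersecting that set with a modality of latent dimension $a\ge b$ is as hard as a noiseless regression in dimension
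$$\frac{b+\beta a}{1+\beta}.$$
The best strategy is to intersect modalities in order of increasing dimension, and its most expensive step sets the rate. No joint use of the modalities improves the exponent. The second blood panel can therefore help, because it lowers $b$ before the scan is used.

## 2 Related Work

**Multimodal Identifiable CRL.**

(a) *Population guarantees.* Block identification of shared variables is due to von Kügelgen et al. (2021), Lyu et al. (2022) and Daunhawer et al. (2023) for two views. Yao et al. (2024) treat arbitrary overlaps, including intersections and unions of blocks. Morioka and Hyvärinen (2024), Sun et al. (2025) and Benhamza et al. (2026) address individual components under conditions on the latent graph.

(b) *Finite samples.* The closest result we know is Theorem 3 of Lyu et al. (2022). For two views with independent shared and private variables, it bounds the sensitivity of the shared code to the private variables in terms of a Rademacher complexity. Han, Matthes and Shen (2026) bound the subspace error of multi-view CCA under a spectral separation condition. These are upper bounds for particular procedures. We determine the optimal exponent, for dependent variables, as a function of the whole pattern.

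**Learning from Close Pairs.** Linking samples that agree in one view underlies co-training (Blum and Mitchell, 1998) and alternating diffusion (Talmon and Wu, 2019). Close pairs also give fast rates for variance estimation in regression (Shen et al., 2020). For that problem, Dobriban et al. (2026) use a two-scale construction related to our upper bound. Aronow and Lopatto (2026) prove lower bounds using random rough densities, local moment matching, and a prior tilted to cancel a random Poisson mass. Our lower bound uses these general devices too. The work specific to our problem is a uniform-norm estimate that can be iterated along a chain of modalities, and a construction that hides one perturbation from all modalities at once.

## 3 Model Definition

Let $I=[0,1]$. The *sharing pattern* is a family of nonempty sets $A_1,\dots,A_M$ covering $[J]=\{1,\dots,J\}$. Put $a_m=|A_m|$, and number the modalities so that $a_1\le\dots\le a_M$.

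Fix $\beta\ge1$ and let $\ell=\lceil\beta\rceil-1$. The seminorm $[g]_\beta$ is the largest of the Lipschitz constant of $g$, the sup norms of its derivatives of orders $1,\dots,\ell$, and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. For vector-valued maps we take the maximum over components.

**Generating process.** A structural causal model generates $z\in I^J$. We observe $n$ independent copies of
$$x=f(z),\qquad x^{(m)}=f_m(z_{A_m})\in\mathbb R^{d_m},\qquad d_m\ge a_m.$$
For $L>1$, the class $\mathcal M_\beta(L)$ consists of the models satisfying:

- **R1 (Smooth embedding).** There is $e_m:\mathbb R^{d_m}\to\mathbb R^{A_m}$ with $e_m\circ f_m=\mathrm{id}$ on $I^{A_m}$. Both maps are defined on the whole Euclidean space, and $[f_m]_\beta,[e_m]_\beta\le L$.
- **R2 (Full support).** The density of $z$ lies between $1/L$ and $L$ on $I^J$.

R1 is a quantitative version, on a compact domain, of the injectivity, rank and properness conditions of Benhamza et al. The causal graph is unrestricted. Every density satisfying R2 comes from a structural causal model, through its conditional quantile functions.

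**Example 1: Two small modalities and a large one.** Take $a_1=a_2=10$ and $a_3=30$, with $A_1\cap A_2=\{1,2\}$ and $A_1\cap A_3=A_2\cap A_3=\{1\}$. Modalities 1 and 3 suffice to identify $z_1$.

## 4 Finite-Sample Identifiability Theory

**Notations.** The norm $|\cdot|$ is Euclidean. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters, but not on $n$ or on the model. "With high probability" (whp) means with probability tending to one, uniformly over $\mathcal M_\beta(L)$. A set is *$h$-dense* in a cube if every point of the cube is within $h$ of it.

### 4.1 Overview of the contributions

**Definition 4.1 (Shared block).** A nonempty set $C\subseteq[J]$ is a *shared block* if it is a union of intersections of sets $A_m$ and contains no entire $A_m$.

When each modality has a specific variable, this includes every nonempty intersection of two or more modalities.

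**Definition 4.2 (Recovery).** A map $r$ from observations to a Euclidean space is a *$(K,\varepsilon)$-recovery* of $z_C$ if, for all $z,z'\in I^J$,
$$K^{-1}|z_C-z'_C|-\varepsilon\ \le\ |r(f(z))-r(f(z'))|\ \le\ K|z_C-z'_C|+\varepsilon. \tag{1}$$

The left inequality says that $r$ retains all of $z_C$, and the right one that it retains nothing else. For $\varepsilon=0$, this is block identification up to a bi-Lipschitz map.

**Definition 4.3 (Effective dimension).** Let $m_1(j)<m_2(j)<\cdots$ be the modalities containing $j$, and put
$$B_t(j)=A_{m_1(j)}\cap\dots\cap A_{m_t(j)}.$$
The *effective dimension* of a shared block $C$ is
$$\kappa(C)=\max\left\{\frac{|B_t(j)|+\beta\,a_{m_{t+1}(j)}}{1+\beta}\ :\ j\in C,\ t\ge1,\ B_t(j)\not\subseteq C\right\}. \tag{2}$$

For $j\in C$, the first set $B_1(j)$ is not contained in $C$ and the last one is. So (2) is well defined.

**Example 2 (Example 1, continued).** Let $\beta=1$. With modalities 1 and 3 alone, $\kappa(\{1\})=(10+30)/2=20$. With all three,
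$$\kappa(\{1\})=\max\{(10+10)/2,\ (2+30)/2\}=16.$$
By the theorems below, the redundant modality lowers the sample size for accuracy $\varepsilon$ from $\varepsilon^{-20+o(1)}$ to $\varepsilon^{-16+o(1)}$.

**Sketch of the proofs.** Samples that nearly coincide in one modality connect distant points of a smaller one. These connections form an expander, which forces an aligned code to ignore every variable absent from the larger modality. We iterate this along the sets $B_t(j)$. For the converse, we perturb $z_j$ at the most expensive step. The remaining modalities absorb the perturbation by interpolation, and a random latent density cancels the resulting change in likelihood. All proofs are in Appendix A.

### 4.2 Block recovery

**Theorem 4.1 (Upper bound).** Let $C$ be a shared block and $0<\gamma<\beta/\kappa(C)$. There are a constant $K$ and estimators $\hat r_n$ such that, whp, $\hat r_n$ is a $(K,n^{-\gamma})$-recovery of $z_C$.

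**Theorem 4.2 (Lower bound).** Let $C$ be a shared block and $\gamma>\beta/\kappa(C)$. For every $K\ge1$, every $L>1$ and every sequence of estimators,
$$\limsup_{n\to\infty}\ \inf_{\mathcal M_\beta(L)}\ \mathbb P\big(\hat r_n\text{ is a }(K,n^{-\gamma})\text{-recovery of }z_C\big)\le\tfrac12 .$$

Thus the minimax error is $n^{-\beta/\kappa(C)+o(1)}$. In particular, (2) does not depend on how ties between the $a_m$ are broken.

**Intuition.** In a modality of dimension $a$, about $n^2\rho^a$ pairs of samples lie within distance $\rho$. A smooth error that vanishes on the sample has slope at most about $n^{-(\beta-1)/a}$. Each pair therefore gives one equation of accuracy $\varepsilon=\rho\,n^{-(\beta-1)/a}$. At that accuracy, a smooth function of $b$ variables has $\varepsilon^{-b/\beta}$ degrees of freedom. Equating the two counts gives the ratio in (2).

**Discussion on the assumptions.** Theorem 4.1 needs neither the independence assumption A3 of Benhamza et al. nor any sparsity. In Theorem 4.2, the estimator may know the pattern, use all modalities of a test point, and be discontinuous. The hard models have infinitely differentiable mixing functions close to the identity, and latent densities that tend uniformly to 1. These densities are rough and need not satisfy A3, so Theorem 4.2 makes no claim about that subclass. Proposition 5.2 does apply to it.

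### 4.3 Component-wise recovery

**Corollary 4.3.** Suppose $\{j\}$ is a shared block for every $j\in C$. The minimax error for recovering each of these variables separately is $n^{-\beta/\kappa^*+o(1)}$, where $\kappa^*=\max_{j\in C}\kappa(\{j\})$.

This follows by applying both theorems to each singleton.

## 5 Learning Framework

### 5.1 Autoencoder structure

Fix $L'\ge L$ and put $h_m=n^{-1/a_m}\log^2n$. A *$\tau$-fit* consists of encoders $\hat e_m$ and decoders $\hat f_m$ with seminorms at most $L'$, and codes $\hat z^1,\dots,\hat z^n\in I^J$, such that for all $i$ and $m$:

- **F1 (Alignment).** $|\hat e_m(x_i^{(m)})-\hat z^i_{A_m}|\le\tau$.
- **F2 (Reconstruction).** $|\hat f_m(\hat z^i_{A_m})-x_i^{(m)}|\le\tau$.
- **F3 (Coverage).** The points $\hat z^1_{A_m},\dots,\hat z^n_{A_m}$ are $h_m$-dense in $I^{A_m}$.

For $\tau=0$, F1 and F2 say that the alignment and reconstruction losses of Benhamza et al. vanish for the given pattern. The seminorm bound and the requirement that the codes fill a cube are our additions.

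The *readout* takes each variable from the smallest modality that contains it:
$$\hat r_j(x)=\big[\hat e_{m_1(j)}(x^{(m_1(j))})\big]_j,\qquad j\in C.$$

**Theorem 5.1 (Every fit attains the rate).** Let $C$ be a shared block and $0<\gamma<\beta/\kappa(C)$. There is $K$ such that the following holds whp. The true model is a $0$-fit, and for every $\tau\ge0$, the readout of every $\tau$-fit is a $(K,K(\tau+n^{-\gamma}))$-recovery of $z_C$.

This guarantee cannot be improved for any model in the class, even one with independent latent variables.

**Proposition 5.2.** Let $\gamma>\beta/\kappa(C)$ and let $L'$ be large enough. Whp there is a $0$-fit whose readout is not a $(K,n^{-\gamma})$-recovery of $z_C$ for any $K$.

### 5.2 Learning the shared latent structure

**Proposition 5.3.** The sharing pattern can be recovered whp, up to relabeling the latent variables.

The exponent is therefore the same when the pattern is unknown and the target block is specified by the modalities that share it.

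## 6 Examples

We report no experiments. The following are exact consequences of the theorems.

**Total sharing.** If all pairwise intersections equal the shared block $C$, then $\kappa(C)=(a_1+\beta a_2)/(1+\beta)$. Only the two smallest modalities matter.

**Under partial sharing, arbitrarily many modalities matter.** Take $p\ge2$ small modalities
$$A_m=\{j,k,s_m\}\cup\big(\{u_1,\dots,u_p\}\setminus\{u_m\}\big),\qquad m\le p,$$
with all named variables distinct. Add two modalities of dimension $a\ge2p+2$. One contains $j$, the other contains $k$, and their remaining variables are specific. Two modalities suffice to identify $z_j$. If we keep $q$ of the small ones, however,
$$\kappa(\{j\})=\frac{b_q+\beta a}{1+\beta},\qquad b_1=p+2,\qquad b_q=p+2-q\quad(2\le q\le p).$$
Each additional small modality strictly improves the exponent.

**Components can be much harder than their block.** In the full pattern above, $\kappa(\{j,k\})=p+2$, while $\kappa(\{j\})=\kappa(\{k\})=(2+\beta a)/(1+\beta)$. The ratio is unbounded as $a$ grows.

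**Pairs of modalities suffice.** Suppose each pair of modalities is recorded on its own $n$ subjects, and impose F1–F3 on each dataset. The proof of Theorem 5.1 compares only two modalities at a time, so it still applies. Such data can be extracted from $\binom M2n$ complete samples, so the exponent is again exactly $\beta/\kappa(C)$.

## 7 Conclusion

Formula (2) gives the minimax exponent of every shared block in every sharing pattern, and aligned autoencoders attain it. Modalities that are redundant for identification can be necessary for the optimal rate. Our results concern uniform error and noiseless observations. They do not determine subpolynomial factors, the computational cost of finding a fit, or rates for variables that the pattern alone does not identify.

## Appendix A: Proofs

### A.1 One intersection step

By R2 and a union bound over a grid, whp the points $z^i_A$ are $\frac12n^{-1/|A|}\log^2n$-dense in $I^A$ for every nonempty $A\subseteq[J]$. In particular, the true model is a $0$-fit.

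The first lemma is a standard sampling inequality; compare Wendland and Rieger (2005).

**Lemma A.1.** Let $U\subset\mathbb R^a$ be a cube with side in $[1,2]$. Let $Y\subseteq U$ be $h$-dense in $U$, with $h$ smaller than a suitable constant. Then, on $U$,
$$\|g\|_\infty+h\,\mathrm{Lip}(g)\lesssim\sup_Y|g|+h^\beta[g]_\beta.$$

*Proof.* Work on any subcube of side $Rh$, and let $P$ be the degree-$\ell$ Taylor polynomial of $g$ at its center. Equivalence of norms on polynomials gives $Rh\,\mathrm{Lip}(P)\le c\|P\|_\infty$, with $c$ independent of $R$. Every point of the subcube is within $(1+\sqrt a)h$ of a point of $Y$ in the subcube. For a large constant $R$, it follows that $\|P\|_\infty$ is at most twice the supremum of $|P|$ over those points.

The remainder $g-P$ has sup norm $\lesssim h^\beta[g]_\beta$ and Lipschitz constant $\lesssim h^{\beta-1}[g]_\beta$. This proves the bound on every such subcube, hence on the convex set $U$. ∎

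**Lemma A.2.** Let $A,B\subseteq[J]$ have sizes $a\ge b\ge1$. Put $\kappa=(b+\beta a)/(1+\beta)$ and let $0<\gamma<\beta/\kappa$. Let $\Pi$ denote Lebesgue averaging over the coordinates in $B\setminus A$. Whp, simultaneously for all $u$ on $I^B$ and $g$ on $I^A$ with $[u]_\beta,[g]_\beta\le1$,
$$\|u-\Pi u\|_\infty\lesssim\Delta+n^{-\gamma},\qquad \Delta:=\max_i|u(z^i_B)-g(z^i_A)|.$$

*Proof.* **Step 1: reductions.** By R2, the latent law is a mixture that gives weight $1/L$ to the uniform law. We can therefore couple the sample so that it whp contains a Poisson process of constant intensity $n/(2L)$. We use only those points.

The function $\Pi u$ depends only on $z_{A\cap B}$. Subtracting it from both $u$ and $g$, we may assume that $\Pi u=0$ and that both seminorms are at most 2. Put $E=\|u\|_\infty$, and choose
$$h=n^{-1/a}\log^2n,\qquad w\asymp n^{-\gamma/\beta},\qquad \rho\asymp n^{-\beta/\kappa+(\beta-1)/a},$$
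with $1/w$ and $1/\rho$ integers. Since $\kappa\le a$,
$$\rho\lesssim n^{-1/\kappa}\le n^{-1/a},\qquad \rho=o(\min(h,w)),\qquad \rho h^{\beta-1}=o(w^\beta),\qquad n^2\rho^a\asymp n^{b/\kappa}.$$

**Step 2: close pairs.** Partition $I^A$ into cubes of side $\rho$. Independently, each contains the projections of at least two points with probability $q\asymp(n\rho^a)^2$. In each such cube, choose an ordered pair $z,z'$ at random and set
$$s=z_B,\qquad s'=(z_{B\cap A},\,z'_{B\setminus A}).$$
The expected number of pairs is $N=q\rho^{-a}\asymp n^{b/\kappa}$. Their mean measure is $N$ times the law under which $s$ is uniform and $s'$ is obtained by resampling its coordinates in $B\setminus A$.

Whp the Poisson points project to an $h$-dense subset of $I^A$, on which $|g|\le E+\Delta$. Apply Lemma A.1 to $g$ with this set, and to $u$ with $Y=I^B$ at scale $w$:
$$\mathrm{Lip}(g)\lesssim (E+\Delta)/h+h^{\beta-1},\qquad \mathrm{Lip}(u)\lesssim E/w+w^{\beta-1}.$$
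Every pair therefore satisfies
$$|u(s)-u(s')|\lesssim\Delta+\rho\,\mathrm{Lip}(g)+\rho\,\mathrm{Lip}(u)\lesssim\Delta+w^\beta+o(1)E. \tag{3}$$

**Step 3: expansion.** Partition $I^B$ into cubes of side $w$. Let $V\subset L^2(I^B)$ consist of the functions that are polynomials of degree at most $\ell$ in each variable on each cube. Its reproducing kernel $k_s$ is supported on the cube containing $s$, and
$$\|k_s\|_\infty+\|k_s\|_2^2\lesssim w^{-b},\qquad \int k_s\otimes k_s\,ds=\mathrm{Id}_V.$$
The space $V$ is a tensor product of spaces containing the constants. Hence $\Pi$ commutes with the orthogonal projection onto $V$. Define, on $V$,
$$\mathcal Tv=\frac1N\sum_{\text{pairs}}\big(v(s)-v(s')\big)k_s.$$
Then $\mathbb E\mathcal T=\mathrm{Id}-\Pi$.

Put $\epsilon_n=w^{-b}/N$, which is of the order of a negative power of $n$. The operator $\mathcal T$ is a sum of independent terms $Y$, one for each $\rho$-cube. The kernel identities give
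$$\|Y\|\lesssim\epsilon_n,\qquad \Big\|\sum\mathbb EYY^*\Big\|+\Big\|\sum\mathbb EY^*Y\Big\|\lesssim\epsilon_n.$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $D\times D$ matrices of norm at most $R$, with both variance sums of norm at most $\varsigma^2$, it bounds the probability that their sum has norm at least $t$ by $2D\exp(-t^2/(2\varsigma^2+2Rt/3))$. Hence, whp,
$$\|\mathcal T-(\mathrm{Id}-\Pi)\|_{2\to2}\le\epsilon_n^{1/3}.$$
By Chernoff's bound, whp each $w$-cube contains at most $2Nw^b$ of the points $s$. On that event, for all $v\in V$,
$$\|\mathcal Tv\|_\infty\lesssim\max_{\text{pairs}}|v(s)-v(s')|. \tag{4}$$

**Step 4: uniform norm.** On $V_0=V\cap\ker\Pi$, let $\mathcal S=\mathrm{Id}-(\mathrm{Id}-\Pi)\mathcal T$. Step 3 gives $\|\mathcal S\|_{2\to2}\le\epsilon_n^{1/3}$ and $\|\mathcal S\|_{\infty\to\infty}\lesssim1$. Also $\|v\|_2\le\|v\|_\infty\lesssim w^{-b/2}\|v\|_2$ on $V$. So there is a constant integer $k$ with $\|\mathcal S^k\|_{\infty\to\infty}\le\frac12$ for large $n$. The identity
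$$v=\mathcal S^kv+\sum_{i=0}^{k-1}\mathcal S^i(\mathrm{Id}-\Pi)\mathcal Tv$$
and (4) then give $\|v\|_\infty\lesssim\max_{\text{pairs}}|v(s)-v(s')|$ for all $v\in V_0$.

Take for $v$ the projection of $u$ onto $V$. It lies in $V_0$, and $\|u-v\|_\infty\lesssim w^\beta$. By (3), $E\lesssim\Delta+w^\beta+o(1)E$, which proves the lemma. ∎

### A.2 Proof of Theorems 5.1 and 4.1

We work on the intersection of the finitely many events from A.1 that are used below. It does not depend on the fit.

Put $\varepsilon=\tau+n^{-\gamma}$. Both distances in (1) are bounded, so we may assume that $\varepsilon$ is below a small constant. The maps $H_m=\hat e_m\circ f_m$ and $\Psi_m=e_m\circ\hat f_m$ have bounded seminorms. By F1 and F2,
$$H_m(z^i_{A_m})=\hat z^i_{A_m}+O(\tau),\qquad \Psi_m(\hat z^i_{A_m})=z^i_{A_m}+O(\tau). \tag{5}$$

Fix $j\in C$, and abbreviate $m_t=m_t(j)$ and $B_t=B_t(j)$. Let $D=B_{t^*}$ be the first of these sets contained in $C$. Write $A=A_{m_1}$, $H=H_{m_1}$ and $\Psi=\Psi_{m_1}$. The term $t=1$ in (2) shows that $|A|\le\kappa(C)$, so $h_{m_1}^\beta\lesssim\varepsilon$.

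**Step 1: the code depends only on the block.** Fix $k\in D$. Let $\phi_t$ be the average of the component $[H]_k$ over the coordinates in $A\setminus B_t$. Averaging does not increase the seminorm.

We show by induction that $\|[H]_k-\phi_t\|_\infty\lesssim\varepsilon$ for $t\le t^*$. This is trivial for $t=1$. If it holds for some $t<t^*$, then $k\in A_{m_{t+1}}$, and (5) shows that $\phi_t$ and $[H_{m_{t+1}}]_k$ differ by $O(\varepsilon)$ on the sample. Lemma A.2 applies to $B_t$ and $A_{m_{t+1}}$, whose ratio in (2) is at most $\kappa(C)$. It gives $\|\phi_t-\phi_{t+1}\|_\infty\lesssim\varepsilon$.

Consequently, if $\phi:\mathbb R^D\to\mathbb R^D$ is the average of $[H]_D$ over $I^{A\setminus D}$, then
$$[H]_D(z)=\phi(z_D)+O(\varepsilon)\qquad\text{on }I^A. \tag{6}$$
The map $\phi$ is Lipschitz and $j\in D\subseteq C$. Letting $j$ vary gives the right inequality in (1).

**Step 2: the code retains the block.** By (5) and the density of the sample, $H(I^A)$ lies in a cube $U$ obtained by enlarging $I^A$ by $O(\varepsilon^{1/\beta})$. By (5) and F3, $\Psi(U)$ lies in another such cube $U'$. The codes are $O(\varepsilon^{1/\beta})$-dense in $U$, and the true latent points are so in $U'$. Lemma A.1 therefore extends (6) to $U'$, and gives
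$$\Psi\circ H=\mathrm{id}+O(\varepsilon)\ \text{ on }U',\qquad H\circ\Psi=\mathrm{id}+O(\varepsilon)\ \text{ on }U. \tag{7}$$

Consider a fiber $F=\{y\in U:y_D=c\}$, and let $Z=[\Psi]_D(F)$. We claim that $\operatorname{diam}Z\lesssim\varepsilon$.

By (6) and (7), $\phi=c+O(\varepsilon)$ on $Z$. So $H$ maps $Z\times I^{A\setminus D}$ into a set of bounded diameter on which $y_D=c+O(\varepsilon)$. Any $\varepsilon$-separated subset of that set has $O(\varepsilon^{-|A\setminus D|})$ points. By (7), there is a constant $R$ such that $R\varepsilon$-separated points of $U'$ have $\varepsilon$-separated images under $H$. Since $Z$ is connected, $Z\times I^{A\setminus D}$ contains an $R\varepsilon$-separated set of size
$$\gtrsim(\operatorname{diam}Z/\varepsilon)\,\varepsilon^{-|A\setminus D|}.$$
Comparing the two counts proves the claim.

Now take $z,z'\in I^A$, and put $y=H(z)$, $y'=H(z')$ and $y''=(y'_D,y_{A\setminus D})\in U$. The points $y''$ and $y'$ lie in one fiber, and $|y-y''|=|y_D-y'_D|$. The claim and (7) give
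$$|z_D-z'_D|\lesssim\big|[H]_D(z)-[H]_D(z')\big|+\varepsilon. \tag{8}$$

**Step 3: comparison with the readout.** A coordinate $k\in D$ is read from the modality $m'=m_1(k)\le m_1$. Apply Lemma A.2 to $A_{m'}$ and $A$, whose ratio is at most $|A|\le\kappa(C)$. It shows that $[H_{m'}]_k$ is uniformly within $O(\varepsilon)$ of a function of $z_{A_{m'}\cap A}$ with bounded seminorm. That function is within $O(\varepsilon)$ of $[H]_k$ on the sample, hence on $I^A$ by Lemma A.1.

Thus $\hat r_D(f(z))=[H]_D(z_A)+O(\varepsilon)$ on $I^J$. Substituting in (8) and letting $j$ vary gives the left inequality in (1). This proves Theorem 5.1.

For Theorem 4.1, apply Theorem 5.1 with a slightly larger $\gamma$ and $\tau=n^{-\beta}$. To obtain a measurable estimator, take the first $\tau$-fit in a fixed countable family of admissible maps and codes that is dense for locally uniform convergence. ∎

### A.3 Proof of Theorem 4.2

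Let $(j,t)$ attain the maximum in (2). Write $B=B_t(j)$, $b=|B|$, $a=a_{m_{t+1}(j)}$ and $\kappa=\kappa(C)$. Call $m_1(j),\dots,m_t(j)$ the *early* modalities; they all contain $B$. The other modalities containing $j$ are *late*. They form a set $\mathcal L$ and have dimensions at least $a$.

Fix $\eta>0$ with $\beta/\kappa+(\beta+3)\eta<\gamma$, and set
$$w=n^{-1/\kappa},\quad h=n^{-1/a-\eta},\quad \sigma=h^\beta n^{-\eta},\quad T=(nw^b)^{1/a}n^\eta,\quad \delta=\frac{\sigma n^{-\eta}}T.$$
Since $\kappa-b=\beta(a-\kappa)\ge0$, we have $T\ge1$ and $\delta=n^{-\beta/\kappa-(\beta+3)\eta}$. In particular, $n^{-\gamma}=o(\delta)$.

**Step 1: two families of models.** Let $\psi$ be smooth and supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Define
$$u(v)=\delta\,\psi\big((v_B-\tfrac12\mathbf 1)/w\big).$$
Then $[u]_\beta\to0$.

For each late $m$, tile $\mathbb R^{A_m}$ by cubes of side $h$. Those meeting $[-1,2]^{A_m}$ are the *cells* of $m$. There are $n^{O(1)}$ cells in total. A cell $Q$ has center $o_Q$, and $Q^*$ is the concentric cube of side $3h$. Let $\chi_Q$ be a rescaled copy of a fixed smooth function, equal to 1 on $Q$ and supported in the interior of $Q^*$. For a constant integer $k_0$ chosen in Step 2, put
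$$\xi^G_m(x)=\sigma\sum_{Q\text{ cell of }m}\ \sum_{|\alpha|\le k_0}G_{Q,\alpha}\,\chi_Q(x)\Big(\frac{x-o_Q}h\Big)^\alpha .$$
The coefficient vector ranges over $\mathcal G=\{\|G\|_\infty\le2\log n\}$. Uniformly on $\mathcal G$, $\|\xi_m^G\|_\infty+[\xi_m^G]_\beta\to0$.

A *point* is a pair $\omega=(v,y)\in I^J\times\mathbb R^{\mathcal L}$. Let $\omega^m$ be $v_{A_m}$, with $v_j$ replaced by $y_m$ if $m$ is late. Modality $m$ displays $\omega^m$, padded with zeros. For a cell of $m$, we say that $\omega$ lies in $Q$ or $Q^*$ when $\omega^m$ does. Under hypothesis $\theta\in\{0,1\}$, points satisfy
$$y_m+\xi_m^G(\omega^m)=v_j+\theta u(v)\qquad(m\in\mathcal L). \tag{9}$$
These equations determine $y$ from $v$. Let $\mu_{\theta,G}$ be the measure $\mathsf j(\omega)\,dv$ on their solutions, where
$$\mathsf j(\omega)=\prod_{m\in\mathcal L}\big(1+\partial_j\xi^G_m(\omega^m)\big)^{-1}.$$

Define $z_j$ as the common value in (9), and $z_k=v_k$ for $k\ne j$. The map $v\mapsto z$ is a diffeomorphism of $I^J$. Each $z_{A_m}$ is obtained from $\omega^m$ by adding $\theta u$, $\xi_m^G$ or nothing to coordinate $j$, according as $m$ is early, late or neither. These maps and their inverses have seminorms tending to 1.

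Hence, for any measurable weight $\lambda(\omega)$ tending uniformly to 1, the normalization of $\lambda\mu_{\theta,G}$ is a model in $\mathcal M_\beta(L)$ for large $n$.

We add two *probes* $\omega_\circ,\omega_\bullet$ satisfying (9). The first has $v=\frac12\mathbf 1$. The second has $v$ equal to $\frac12$ on $C$ and $\frac14$ elsewhere. Since $B\not\subseteq C$, the function $u$ equals $\delta$ at the first probe and $0$ at the second. Since $j\in C$, their latent values satisfy
$$|z^\circ_C-z^\bullet_C|=\theta\delta. \tag{10}$$

**Step 2: good configurations.** A configuration $X$ consists of the probes and a finite list of sample points $\omega_i$. Call it *good* if:

- **(G1)** Each $Q^*$ contains at most $k_0$ sample points, with distinct projections. No $Q^*$ contains both a probe and another point of $X$.
- **(G2)** If a sample point $\omega_i$ with $u(v_i)\ne0$ lies in a cell $Q$ of $m$, then every set $N$ of other sample points in $Q^*$ satisfies $\prod_{l\in N}h/|\omega_i^m-\omega_l^m|\le T$.

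Suppose the sample points form a Poisson process of intensity $2n\lambda\mu_{\theta,G}$. We check that $X$ is good with probability $1-o(1)$, uniformly in $\theta$, $G$ and $\lambda$.

Each projection has intensity $O(n)$, so each $Q^*$ has expected count $O(nh^a)=O(n^{-a\eta})$. The probes are at distance at least $\frac14$ in every late modality, because $A_m\not\subseteq C$. A union bound gives (G1) if $k_0$ is large enough.

For (G2), the expected number of sample points with $u\ne0$ is $O(nw^b)$. For $0<p<a$ and $x\in Q$, we have $\int_{Q^*}(h/|x-x'|)^p\,dx'=O(h^{a_m})$. By the Mecke formula for Poisson processes, the sum of the $p$-th powers of all products in (G2) has expectation
$$\lesssim nw^b\exp(O(nh^a))\lesssim nw^b.$$
So (G2) fails with probability $O(nw^bT^{-p})$. Since $T^a=nw^bn^{a\eta}$, this tends to zero for $p$ close to $a$.

**Step 3: shifting one hypothesis to the other.** For good $X$ and a cell $Q$ of $m$, define
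$$P_Q(x)=\frac1\sigma\sum_{i:\ \omega_i\in Q}u(v_i)\prod_{l\ne i:\ \omega_l\in Q^*}\left(1+\frac{\langle x-\omega_i^m,\ \omega_i^m-\omega_l^m\rangle}{|\omega_i^m-\omega_l^m|^2}\right),$$
where $i$ and $l$ index sample points. Each product equals 1 at $\omega_i^m$ and vanishes at the other points in $Q^*$. Let $s_{Q,\alpha}(X)$ be the coefficients of $P_Q$ in the basis $((x-o_Q)/h)^\alpha$.

Obtain $\tilde s$ from $s$ by adding $\delta/\sigma$ to the constant coefficient of each of the $|\mathcal L|$ cells containing $\omega_\circ$. Then
$$\xi_m^{\tilde s}(\omega^m)=u(v)\qquad\text{for every point of }X\text{ and every }m\in\mathcal L. \tag{11}$$
Thus $(G,X)$ satisfies (9) for $\theta=0$ exactly when $(G+\tilde s,X)$ satisfies it for $\theta=1$.

On configurations with $k$ sample points, and for $G\in\mathcal G$, define
$$\Lambda_\theta(dG,dX)=\frac{(2n)^k}{k!}\,\mathsf j(\omega_\circ)\,\mathsf j(\omega_\bullet)\,dG\prod_{i=1}^k\mu_{\theta,G}(d\omega_i),$$
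with the probes determined by (9).

*The shift $(G,X)\mapsto(G+\tilde s(X),X)$ carries $\Lambda_0$ to $\Lambda_1$, on the set where $X$ is good and both coefficient vectors lie in $\mathcal G$.*

To see this, write the equations (9) for all points of $X$ as $\Phi_\theta(G,X)=0$. Give their solution set the surface measure divided by $\sqrt{\det(D\Phi_\theta D\Phi_\theta^\top)}$. By the area formula, this measure can be computed by solving for any set of variables for which the derivative is onto.

Solving for the $y$ coordinates produces the factors $\mathsf j$, and gives $\Lambda_\theta$ up to the constant $(2n)^k/k!$. Alternatively, $\Phi_\theta$ is affine in $G$, with a linear part $E_X$ that does not depend on $\theta$. Under (G1), the interpolating products above show that $E_X$ is onto. The same measure is therefore $\det(E_XE_X^\top)^{-1/2}\,dX$ times Lebesgue measure on the affine space $\{G:\Phi_\theta(G,X)=0\}$. Translation by $\tilde s(X)$ maps one affine space onto the other, which proves the assertion.

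**Step 4: expressing the shift through densities.** A *tilt* of $Q$ is a measurable function $\lambda(\omega)$ that equals 1 outside $Q^*$ and satisfies $|\lambda-1|\le1/\log n$. For a finite signed measure $\nu$ on functions, write
$$\langle\nu\rangle(X)=\int\prod_i\lambda(\omega_i)\,\nu(d\lambda),$$
with the product over sample points. All measures below live on finite-dimensional parametrized families of functions.

*Claim. There are signed measures $\nu_{Q,\alpha}$ on tilts of $Q$, independent of $X$, with total variation at most $n^{-\eta}\log^{O(1)}n$, such that $s_{Q,\alpha}(X)=\langle\nu_{Q,\alpha}\rangle(X)$ for all good $X$.*

Put $\bar\omega=(\omega^m-o_Q)/h$. Expanding $P_Q$ writes $s_{Q,\alpha}$ as a sum of $O(1)$ terms
$$\frac\delta\sigma\sum_{\substack{i_0,\dots,i_r\text{ distinct}\\ \text{in }Q^*}}F(\omega_{i_0})\prod_{p=1}^r\Gamma_p(\bar\omega_{i_0}-\bar\omega_{i_p}). \tag{12}$$
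Here $r<k_0$, each $\Gamma_p(x)$ is a coordinate of $x/|x|^2$, and $F$ is bounded and vanishes unless $\omega\in Q$ and $u(v)\ne0$.

Choose a smooth $\varphi$ supported in $\{\frac12\le|x|\le2\}$, with $\sum_{q\in\mathbb Z}\varphi(2^qx)=1$ for $x\ne0$. By homogeneity,
$$\Gamma_p(x)=\sum_q2^q(\varphi\Gamma_p)(2^qx).$$
Insert this in (12). Only indices $q_p\ge-O(1)$ contribute, since the rescaled $Q^*$ is bounded. By (G2), only tuples with $2^{q_1+\dots+q_r}\le2^rT$ contribute. Keep these $O(\log^rn)$ tuples.

Each $\varphi\Gamma_p$ is the Fourier integral of an integrable function, and an exponential of a difference factors into a product. Splitting the factors into real and imaginary parts, we express (12) as a signed mixture of sums
$$\sum_{i_0,\dots,i_r\text{ distinct}}\ \prod_{p=0}^rF_p(\omega_{i_p}), \tag{13}$$
where each $F_p$ is real, bounded by 1 and zero outside $Q^*$. The mixture has total variation $O((\delta/\sigma)T\log^rn)=O(n^{-\eta}\log^rn)$.

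Finally, (13) is the coefficient of $c_0\cdots c_r$ in
$$\prod_i\Big(1+\sum_{p=0}^rc_pF_p(\omega_i)\Big).$$
By (G1), this polynomial has degree at most $k_0$. Lagrange interpolation expresses the coefficient as a fixed linear combination of its values on the grid $\{0,\dots,k_0\}^{r+1}/(k_0^2\log n)$, with weights $O(\log^{r+1}n)$. At each grid point, $1+\sum_pc_pF_p$ is a tilt. This proves the claim.

In particular, $\|\tilde s\|_\infty=o(1)$ uniformly over good configurations.

**Step 5: the priors.** Let $\nu*\nu'$ be the image of $\nu\otimes\nu'$ under multiplication of functions, so that $\langle\nu*\nu'\rangle=\langle\nu\rangle\langle\nu'\rangle$. Define
$$\zeta_{Q,G}=-\sum_\alpha\Big(G_{Q,\alpha}\nu_{Q,\alpha}+\tfrac12\nu_{Q,\alpha}*\nu_{Q,\alpha}\Big),\qquad \pi_Q=\sum_\alpha\Big(4(\log n)|\nu_{Q,\alpha}|+|\nu_{Q,\alpha}|*|\nu_{Q,\alpha}|\Big).$$
For $G\in\mathcal G$ we have $|\zeta_{Q,G}|\le\pi_Q/2$. Hence, for a constant integer $k_1$ chosen below,
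$$\mathsf R_{\theta,Q}=\sum_{r=0}^{k_1}\frac1{r!}\big(\pi_Q+(1-\theta)\zeta_{Q,G}\big)^{*r}$$
is a positive measure. The term $r=0$ is the unit mass at the function 1. The measure $\mathsf R_{1,Q}$ does not depend on $G$, and
$$2^{-k_1}\mathsf R_{1,Q}\le\mathsf R_{0,Q}\le2^{k_1}\mathsf R_{1,Q}. \tag{14}$$

For good $X$, both $\langle\pi_Q\rangle$ and $\langle\zeta_{Q,G}\rangle$ are $O(n^{-\eta/2})$. So $\langle\mathsf R_{\theta,Q}\rangle$ is a truncated exponential series with relative error $O(n^{-\eta k_1/2})$. There are $n^{O(1)}$ cells, so for $k_1$ large enough, uniformly over good $X$ and $G\in\mathcal G$,
$$\prod_Q\langle\mathsf R_{\theta,Q}\rangle=(1+o(1))\exp\Big(\sum_Q\langle\pi_Q\rangle-(1-\theta)\big(G\cdot s+\tfrac12|s|^2\big)\Big). \tag{15}$$

Put $\lambda=\prod_Q\lambda_Q$, and consider the finite measure
$$\mathsf M_\theta=e^{-|G|^2/2}\,\prod_i\lambda(\omega_i)\ \prod_Q\mathsf R_{\theta,Q}(d\lambda_Q)\ \Lambda_\theta(dG,dX).$$
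Let $\mathsf P_\theta$ be its normalization. Each point lies in $O(1)$ cubes $Q^*$, and each $\lambda_Q$ is a product of at most $2k_1$ tilts. Thus $\lambda=1+O(1/\log n)$. Given $G$ and the $\lambda_Q$, the sample points form a Poisson process of intensity $2n\lambda\mu_{\theta,G}$. So $\mathsf P_\theta$ is a mixture of Poisson samples from models in $\mathcal M_\beta(L)$.

Let $\mathcal E$ be the event that $X$ is good and $\|G\|_\infty\le\log n$. We claim that $\mathsf P_\theta(\mathcal E)\to1$. Goodness was shown in Step 2. The marginal law of the parameters is proportional to
$$e^{-|G|^2/2}\,\mathsf j(\omega_\circ)\,\mathsf j(\omega_\bullet)\exp\Big(2n\!\int\!\lambda\,d\mu_{\theta,G}\Big)\,dG\prod_Q\mathsf R_{\theta,Q}(d\lambda_Q).$$
Changing one coordinate $G_{Q,\alpha}$ alters $\mu_{\theta,G}$ only inside $Q^*$. It therefore changes the exponent $2n\int\lambda\,d\mu_{\theta,G}$ by $O(nh^a)=o(1)$. The factors $\mathsf j$ are $1+o(1)$, and (14) controls the change in $\mathsf R_{\theta,Q}$. The conditional density of $G_{Q,\alpha}$ is thus at most a constant times the standard Gaussian density. A union bound gives
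$$\mathsf P_\theta(\|G\|_\infty>\log n)\le n^{O(1)}e^{-(\log n)^2/2}\to0.$$

**Step 6: indistinguishability.** After the $\lambda_Q$ are integrated out, $\mathsf M_\theta$ has density
$$W_\theta(G,X)=e^{-|G|^2/2}\prod_Q\langle\mathsf R_{\theta,Q}\rangle(X)$$
with respect to $\Lambda_\theta$. The vectors $s$ and $\tilde s$ differ in $O(1)$ coordinates, each by at most $n^{-\eta}$. Completing the square in (15) therefore gives
$$W_0(G,X)=(1+o(1))\,W_1(G+\tilde s,X),$$
uniformly over good $X$ with $G,G+\tilde s\in\mathcal G$.

On $\mathcal E$, both $G+\tilde s$ and $G-\tilde s$ lie in $\mathcal G$. By Step 3, uniformly over events $\mathcal D$ determined by $X$,
$$\mathsf M_\theta(\mathcal D\cap\mathcal E)\le(1+o(1))\,\mathsf M_{1-\theta}(\mathcal D),\qquad\theta=0,1.$$
Taking $\mathcal D$ to be the whole space shows that the ratio of the total masses tends to 1. It follows that the total variation distance between the laws of $X$ under $\mathsf P_0$ and $\mathsf P_1$ tends to zero.

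With probability $1-o(1)$ there are at least $n$ sample points. Run the estimator on the first $n$, and evaluate its output at the two probes. If it succeeds, then by (1) and (10), the distance between the two values is at most $n^{-\gamma}$ when $\theta=0$, and at least $\delta/K-n^{-\gamma}>n^{-\gamma}$ when $\theta=1$. These are disjoint events determined by $X$. The two average success probabilities therefore sum to at most $1+o(1)$, and some model has success probability at most $\frac12+o(1)$. ∎

### A.4 Proof of Propositions 5.2 and 5.3

*Proposition 5.2.* Use the notation of A.3. Form a configuration from the true latent sample by setting $v_i=z^i$, and put $y_m=v_j$ at every point, including the probes. The sample is whp contained in a Poisson process of intensity $O(n)$, and goodness is preserved when sample points are deleted. The estimates of Step 2 therefore show that the configuration is whp good.

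Compose each early encoder $e_m$ with the map that adds $u$ to coordinate $j$. For each late encoder, add $\xi_m^{\tilde s}$ instead. Compose the decoders with the inverse maps. The seminorms remain bounded, and by (11), F1 and F2 hold exactly for the codes obtained by adding $u(z^i)$ to $z^i_j$.

F3 holds for an early modality because its codes are the image of an $h_m/2$-dense set under a homeomorphism of the cube with Lipschitz constant $1+o(1)$. It holds for a late modality because $\delta=o(h_m)$. The other modalities are unchanged. We have built a $0$-fit whose readout differs by $\delta>n^{-\gamma}$ at two points with the same true $z_C$. ∎

*Proposition 5.3.* For nonempty $S\subseteq[M]$, let $a_S=|\bigcup_{m\in S}A_m|$, and put $a_\emptyset=0$. By R1, $(x^{(m)})_{m\in S}$ is a bi-Lipschitz image of $a_S$ latent variables. By R2, a small ball of radius $r$ centered on its support has probability $\asymp r^{a_S}$.

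Let $R_S$ be the distance, in these modalities, from the first sample to its nearest neighbor. Then $\log n/\log(1/R_S)\to a_S$ in probability, uniformly over the class. Rounding recovers every $a_S$ whp.

Finally, $a_{[M]}-a_{[M]\setminus S}$ counts the variables seen only by modalities in $S$. Möbius inversion gives the number seen by exactly the modalities in $S$. These numbers determine the pattern up to relabeling. ∎
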